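\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Rep}{Rep}
\DeclareMathOperator{\JRep}{JRep}
\DeclareMathOperator{\Clean}{Clean}
\DeclareMathOperator{\pick}{pick}

\title{Cyclic Priorities of Bounded Local Dimension:\\
A Constant Number of Repairs Suffices\\ under Functional Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prioritized database repairing assumes that the priority has no cycles. Cycles appear as soon as different constraints are resolved by different criteria, and then every repair may discard some tuple without justification. We prove that for every set of functional dependencies, a constant number of repairs jointly justify all rejections, provided the priority has bounded \emph{local dimension}. This condition concerns each dependency separately. It holds for priorities that are acyclic within each dependency, for total priorities without 3-cycles, for rules that compare a fixed number of rankings, and for supermajority votes with a fixed margin. For fixed dependencies and dimension, the repairs are computed in polynomial time. For key dependencies the condition is also necessary, if the bound is to hold for all subinstances. The same method proves the general Sands--Sauer--Woodrow conjecture for graphs that exclude a fixed induced star, and for conflict graphs of a bounded number of functional dependencies.
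\end{abstract}

\section{Introduction}

An inconsistent database usually has many repairs, and a consistent answer to a query must hold in all of them \cite{ABC99}. Staworko and Chomicki \cite{SC05} proposed to narrow the set $\Rep$ of repairs with a \emph{priority} $\prec$, which names the winner of some of the conflicts. They required four properties of the resulting set $\Rep^\prec$ of preferred repairs:
\begin{description}
\itemsep0pt
\item[$\mathcal P1$ (non-emptiness)] $\Rep^\prec\neq\varnothing$.
\item[$\mathcal P2$ (non-discrimination)] $\Rep^\varnothing=\Rep$.
\item[$\mathcal P3$ (monotonicity)] If $\prec'$ extends $\prec$, then $\Rep^{\prec'}\subseteq\Rep^\prec$.
\item[$\mathcal P4$ (categoricity)] If $\prec$ is maximal, then $|\Rep^\prec|=1$.
\end{description}
They observed that a cycle in $\prec$ can leave both of their semantics without any preferred repair, and they excluded cyclic priorities. Later work made acyclicity part of the definition \cite{SCM12,FKK15,KLP16}.

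The same paper points out, however, that a user may treat the conflicts of different constraints differently. This alone can produce a cycle.

\begin{example}\label{ex:office}
In Table~\ref{tab:office}, each of \emph{Emp}, \emph{Desk} and \emph{Phone} is a key. Of two records for one employee, the newer one wins. Of two claims to one desk, the senior employee wins. Of two claims to one phone, the more reliable record wins.
\begin{table}[ht]
\centering
\begin{tabular}{|c|ccc|ccc|}
\hline
 & Emp & Desk & Phone & Time & Seniority & Reliability\\
\hline
$t_1$ & Ann & 1 & 1 & 1 & 1 & 2\\
$t_2$ & Ann & 2 & 2 & 2 & 1 & 1\\
$t_3$ & Bob & 2 & 3 & 1 & 2 & 1\\
$t_4$ & Bob & 3 & 4 & 2 & 2 & 1\\
$t_5$ & Eve & 3 & 1 & 1 & 3 & 1\\
\hline
\end{tabular}
\caption{\label{tab:office}An instance with three keys}
\end{table}

\noindent
There are five conflicts, and $t_1\prec t_2\prec t_3\prec t_4\prec t_5\prec t_1$. The repairs are the pairs $\{t_i,t_{i+2}\}$, with indices modulo 5. Such a repair discards $t_{i+3}$, although $t_{i+3}$ beats the only retained tuple that conflicts with it. Now consider $\{t_1,t_3\}$ and $\{t_2,t_4\}$ together. Only $t_5$ is absent from both, and it loses to $t_1$.
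\end{example}

The example suggests a minimal requirement. If it is a preferred consistent answer that a tuple is absent, then some preferred repair should contain a reason for this. It also shows that the requirement is incompatible with $\mathcal P4$. We therefore consider:
\begin{description}
\itemsep0pt
\item[$\mathcal P4_c$ (categoricity up to $c$)] If $\prec$ is maximal, then $|\Rep^\prec|\le c$.
\item[$\mathcal P5$ (justification)] If a tuple $t$ belongs to no preferred repair, then some preferred repair contains a tuple that conflicts with $t$ and does not lose to $t$.
\end{description}
The question is whether $c$ can be independent of the size of the database. For arbitrary priorities it cannot, even under a single key. We show that it can whenever each dependency, taken alone, satisfies a simple condition: every nonempty set of tuples contains a few tuples that no member of the set beats simultaneously. We call the number needed the \emph{local dimension}. No assumption is made on how the dependencies interact.

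Our results are the following.
\begin{itemize}
\itemsep0pt
\item For $k$ functional dependencies and local dimension at most $g$, a set of repairs whose size depends only on $k$ and $g$ satisfies $\mathcal P5$. For fixed $k$ and $g$ it is found in polynomial time (Theorem~\ref{thm:main}). Consequently, $\mathcal P1$--$\mathcal P3$, $\mathcal P4_c$ and $\mathcal P5$ can be met together on these priorities (Theorem~\ref{thm:postulates}).
\item For keys, local dimension is the only obstruction. The largest number of repairs needed by a subinstance lies between the local dimension $g$ and $129g^2k^5$ (Corollary~\ref{cor:keys}).
\item The general Sands--Sauer--Woodrow conjecture \cite{SSW82,BLT19} states that a union of $d$ transitive digraphs is dominated by $f(d)$ independent sets. Bousquet, Lochet and Thomass\'e \cite{BLT19} proved it when the independence number is bounded. We prove it when the independence number of every \emph{neighborhood} is bounded, which includes all claw-free graphs, and for conflict graphs of a bounded number of dependencies (Theorem~\ref{thm:ssw}). We do not settle the unrestricted conjecture.
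\end{itemize}

\section{Basic notions and definitions}

\subsection{Inconsistency and repairs}

An instance $r$ is a finite set of tuples over attributes $U$. We fix a set $F=\{\varphi_1,\ldots,\varphi_k\}$ of $k\ge1$ functional dependencies $\varphi_i\colon X_i\to Y_i$. We call $\varphi_i$ a \emph{key} if $X_i\cup Y_i=U$.

Two tuples \emph{violate} $\varphi_i$ if they agree on $X_i$ but not on $Y_i$. They \emph{conflict} if they violate some $\varphi_i$. The conflicting pairs are the edges of the \emph{conflict graph}. A set without conflicts is \emph{consistent}, and a \emph{repair} is a maximal consistent subset of $r$.

\subsection{Priorities and justified sets of repairs}

As in \cite{SC05}, a \emph{priority} is an asymmetric relation $\prec$ on $r$ that relates only conflicting tuples. It may have cycles. If $w\prec t$, then $t$ \emph{dominates} $w$. A priority is \emph{total} if it orients every conflict. Subinstances carry the restricted priority.

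\begin{definition}[Justified set]
A tuple $t\in r$ \emph{objects} to a set $s\subseteq r$ if $t\notin s$ and $t$ dominates every tuple of $s$ that conflicts with it. A nonempty set of repairs is \emph{justified} if no tuple objects to all its members, or equivalently, to their union. The least size of a justified set is denoted $\kappa(r,\prec)$.
\end{definition}

Thus $\mathcal P5$ says that $\Rep^\prec$ is justified. A single repair with no objections is what \cite{SCM12} calls Pareto-optimal. If $t$ does not object to $s$, then it does not object to any superset of $s$. Since every consistent set extends greedily to a repair, we have the following.

\begin{fact}\label{fact:extend}
Given $c\ge1$ consistent subsets of $r$ to whose union no tuple objects, a justified set of at most $c$ repairs can be computed in polynomial time.
\end{fact}

\subsection{Local dimension}

Write $w\prec_i t$ if $w\prec t$ and the two tuples violate $\varphi_i$.

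\begin{definition}[Local dimension]
An \emph{$i$-guard} of a nonempty set $s\subseteq r$ is a nonempty set $W\subseteq s$ such that no $t\in s$ satisfies $w\prec_i t$ for all $w\in W$. The \emph{local dimension} of $\prec$ is the least $g\ge1$ such that, for every $i$, every nonempty $s\subseteq r$ has an $i$-guard of size at most $g$.
\end{definition}

Local dimension does not increase when tuples or pairs of $\prec$ are removed. A $\prec_i$-dominator of $w$ agrees with $w$ on $X_i$. Hence an $i$-guard of the tuples of $s$ with one given $X_i$-value is an $i$-guard of $s$. It therefore suffices to examine sets whose tuples all agree on $X_i$.

\section{Basic properties}

\subsection{Priorities of small local dimension}

A \emph{ranking} is a function $\rho\colon r\to\mathbb R$, such as a timestamp or a reliability score.

\begin{proposition}\label{prop:classes}
Let $g$ be the local dimension of $\prec$.
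\begin{enumerate}
\itemsep0pt
\item $g=1$ if and only if every $\prec_i$ is acyclic.
\item If $\prec$ is total and has no cycle of length three, then $g\le2$.
\item Let $\rho_1,\ldots,\rho_d$ be rankings. Suppose that for each $i$ and all $w,t$ violating $\varphi_i$, whether $w\prec t$ depends only on $i$ and on the signs of the numbers $\rho_j(t)-\rho_j(w)$. Then $g=O(d\log(d+1))$.
\item Let $\varepsilon>0$ and take any finite nonempty list of rankings. Suppose that $w\prec t$ only if $\rho(w)<\rho(t)$ for at least a fraction $\frac12+\varepsilon$ of the list. Then $g\le\lceil2/\varepsilon^2\rceil$.
\end{enumerate}
\end{proposition}

Part 1 covers Example~\ref{ex:office} and all acyclic priorities. Part 3, with $d=|U|$, covers every priority defined by a Boolean combination of comparisons between $w.A$ and $t.A$ for $A\in U$. Parts 3 and 4 adapt known arguments about elections, from \cite{ABKKW06} and \cite{CRW25} respectively; see also \cite{BCT25}.

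\begin{proof}
Fix $i$ and a nonempty set $s$ of tuples that agree on $X_i$.

1. A one-element $i$-guard is a $\prec_i$-maximal element. Such elements exist in all nonempty sets exactly when $\prec_i$ is acyclic.

2. If $s$ satisfies $\varphi_i$, any one of its tuples is an $i$-guard. Otherwise, for $u\prec_i v$ in $s$ put
\[
D(u,v)=\{z\in s\mid u\prec_i z\text{ or }v\prec_i z\},
\]
and choose the pair that minimizes $|D(u,v)|$. Suppose that $u\prec_i w$ and $v\prec_i w$ for some $w\in s$. Consider any $z\in s$ with $w\prec_i z$. Since $u$ and $v$ differ on $Y_i$, some $x\in\{u,v\}$ differs from $z$ on $Y_i$. We have $x\prec w\prec z$, so totality and the absence of 3-cycles give $x\prec_i z$. Hence $D(v,w)\subseteq D(u,v)$. The inclusion is strict because $v$ belongs only to the second set. This contradicts minimality, so $\{u,v\}$ is an $i$-guard.

For the other two parts, let $\pi\colon s\times s\to[0,1]$ satisfy $\pi(w,t)+\pi(t,w)\le1$. The zero-sum game with payoff $\pi(w,t)-\pi(t,w)$ is symmetric and has value zero. So there is a probability distribution $\mu$ on $s$ with
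\begin{equation}\label{eq:lottery}
\mathbb E_{w\sim\mu}\,\pi(w,t)\le\tfrac12\qquad\text{for every }t\in s.
\end{equation}

3. Let $\pi$ be the indicator of $\prec_i$. By \eqref{eq:lottery}, each set $S_t=\{w\in s\mid w\not\prec_i t\}$ has measure at least $\frac12$. The trace of $S_t$ on $m$ given tuples is determined by the position of $t$ among them in each ranking, and by which of them share its $Y_i$-value. There are thus at most $(2m+1)^d(m+1)$ traces, and the sets $S_t$ have VC-dimension $O(d\log(d+1))$. By the $\varepsilon$-net theorem \cite{HW87}, a set of that order of size meets every $S_t$. Such a set is an $i$-guard.

4. Let $\pi(w,t)$ be the fraction of rankings with $\rho(w)<\rho(t)$. Draw $m=\lceil2/\varepsilon^2\rceil$ independent samples $w_1,\ldots,w_m$ from $\mu$. For a ranking $\rho$, let $\Delta_\rho$ be the supremum over $x$ of the absolute difference between the empirical and the true probability of $\rho(w)<x$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma90} states that $\Pr[\Delta_\rho>\delta]\le2e^{-2m\delta^2}$. Integrating gives $\mathbb E\Delta_\rho<1.26/\sqrt m<\varepsilon$. Fix a sample for which the average of $\Delta_\rho$ over the list is below $\varepsilon$. By \eqref{eq:lottery}, every $t\in s$ has $\frac1m\sum_j\pi(w_j,t)<\frac12+\varepsilon$. So $t$ fails to dominate some $w_j$.
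\end{proof}

\subsection{Lower bounds}

Any bound on $\kappa$ that is independent of $|r|$ must depend on both $g$ and $k$.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\itemsep0pt
\item If $F$ consists of keys and $\prec$ has local dimension $g$, then $\kappa(s,\prec)\ge g$ for some $s\subseteq r$.
\item Under one key, there are instances with $n$ tuples and total priorities for which $\kappa\ge(1-o(1))\log_2n$.
\item Under $k$ keys, there are total priorities of local dimension $1$ for which $\kappa\ge(1-o(1))\log_2k$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. We may assume $g\ge2$. There are $i$ and a set $s$, agreeing on $X_i$, whose smallest $i$-guard has size $g$. Any two distinct tuples of $s$ violate the key $\varphi_i$. So the repairs of $s$ are singletons, and a set of them is justified exactly when its union is an $i$-guard.

Erd\H os \cite{Er63} showed that there are tournaments on $n$ vertices in which every set of at most $(1-o(1))\log_2n$ vertices has a common dominator. We use such a tournament as the priority on $n$ pairwise conflicting tuples.

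2. Take $n$ tuples with the same key value.

3. Take $n=k\ge2$ and partition the edges of the complete graph on $k$ vertices into $k$ matchings. Let two tuples agree on the key attribute $A_i$ exactly when they form an edge of the $i$th matching. Each $\prec_i$ orients a matching, so it is acyclic.
\end{proof}

\section{Computational properties}

It is tempting to take an $i$-guard for every $i$ and every $X_i$-value, and to split their union into consistent sets. This fails, because the guards of many different groups may all conflict with each other through another dependency. The guards have to be coordinated. We do this with a lemma that does not mention priorities at all.

\subsection{Sparse selection}

For a vertex $v$ of a graph, $N[v]$ consists of $v$ and its neighbors.

\begin{lemma}\label{lem:select}
Let $p,q\ge1$ be integers. Let $\Gamma=(V,E)$ be a finite graph in which no $N[v]$ contains an independent set of more than $q$ vertices. Suppose that to every $v\in V$ and $s\subseteq N[v]$ there is assigned an arbitrary set $\pick(v,s)\subseteq s$ of at most $p$ vertices. Then there are pairs $(v_1,s_1),\ldots,(v_m,s_m)$ with $s_j\subseteq N[v_j]$ such that
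\begin{enumerate}
\itemsep0pt
\item $s_1\cup\dots\cup s_m=V$, and
\item $\bigcup_j\pick(v_j,s_j)$ can be partitioned into at most $129p^2q^3$ independent sets.
\end{enumerate}
The pairs and the partition are computed in time polynomial in $|V|$, $p$ and $q$, with at most $2pq|V|$ calls to $\pick$.
\end{lemma}

\begin{proof}
Put
\[
A=2pq,\qquad \lambda=8qA,\qquad C=2A\lambda=64p^2q^3 .
\]
Algorithm~\ref{alg:select} maintains sets $Z_0,Z_1,\ldots\subseteq V$, which only grow. A \emph{center} is a pair $(v,j)$ with $v\in Z_j$. The \emph{level} of a vertex $u$ is
\[
\ell(u)=\max\{j\mid N[u]\cap Z_j\ne\varnothing\}.
\]
It is defined because $Z_0$ is a maximal independent set.

A center is either \emph{open} or \emph{settled}. A settled center $(v,j)$ holds a set $s\subseteq N[v]$ and owns one \emph{token} of \emph{rank} $j$ on each vertex of $\pick(v,s)$. Reopening the center discards its set and all its tokens. Settling it again creates new tokens. A vertex $u$ is \emph{crowded} if $N[u]$ carries at least $C$ tokens of rank at least $\ell(u)$.

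\begin{algorithm}[ht]
\begin{algorithmic}[1]
\State $Z_0\gets$ a maximal independent set; $Z_j\gets\varnothing$ for $j\ge1$
\State make all centers $(v,0)$ open
\While{there is a crowded vertex or an open center}
  \If{there is a crowded vertex $u$} \Comment{promotion}
    \State $j\gets\ell(u)$
    \State add $u$ to $Z_{j+1}$ and make $(u,j+1)$ open
    \State reopen every center that owns a token of rank $<j$ in $N[u]$
  \Else \Comment{settlement}
    \State choose an open center $(v,j)$
    \State settle it with the set $s=\{u\in N[v]\mid \ell(u)=j\}$
  \EndIf
\EndWhile
\State \Return the pairs $(v,s)$, where $s$ is held by a center $(v,j)$
\end{algorithmic}
\caption{\label{alg:select}Sparse selection}
\end{algorithm}

\begin{claim}\label{cl:levels}
Every $Z_j$ is independent, levels never decrease, and a token of rank $i$ always lies on a vertex of level $i$ or $i+1$.
\end{claim}
\begin{proof}
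When $u$ is promoted we have $\ell(u)=j$, so $N[u]$ is disjoint from $Z_{j+1}$. Thus $Z_{j+1}$ stays independent. Levels do not decrease because the sets only grow. A token of rank $i$ is created on a vertex of level $i$. The promotion of $u$ changes levels only in $N[u]$, and only to the value $j+1$. The tokens that remain in $N[u]$ have rank at least $j$.
\end{proof}

Call two tokens \emph{close} if their vertices are equal or adjacent. Order the tokens by time of creation, with an arbitrary order within one settlement.

\begin{claim}\label{cl:rank}
At any time, each token is close to at most $C+p-2$ older tokens of the same rank. Every $N[u]$ carries at most $2qC$ tokens of each rank.
\end{claim}
\begin{proof}
A token of rank $i$ is created on a vertex $w$ of level $i$, in a step that begins with no crowded vertex. Before that step, $N[w]$ carries at most $C-1$ tokens of rank $i$. The step creates at most $p-1$ other tokens. This proves the first statement.

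Greedy coloring by age now splits the tokens of rank $i$ into at most $C+p-1\le2C$ classes without close pairs. The tokens of one class lie on distinct non-adjacent vertices, so at most $q$ of them lie in $N[u]$.
\end{proof}

\begin{claim}\label{cl:stop}
The algorithm stops after at most $2pq|V|$ iterations.
\end{claim}
\begin{proof}
Give an open center $(v,j)$ the weight $A\lambda^j$. Give a token of rank $i$ on a vertex $w$ the weight
\[
\sum_{j=0}^{i}\bigl(q-|N[w]\cap Z_{j+1}|\bigr)\lambda^j .
\]
Each term is nonnegative because $Z_{j+1}$ is independent. Since $\lambda\ge2$, the sum is less than $2q\lambda^i$. Let $\Phi$ be the total weight of all open centers and tokens. It is a nonnegative integer, and initially $\Phi=A|Z_0|\le2pq|V|$. We show that every iteration decreases it.

Settling $(v,j)$ removes the weight $A\lambda^j=2pq\lambda^j$. It creates at most $p$ tokens, each of weight less than $2q\lambda^j$. So $\Phi$ decreases.

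Now consider the promotion of a vertex $u$ of level $j$. There are at least $C$ tokens of rank at least $j$ in $N[u]$. Each of them loses $\lambda^j$ when $u$ enters $Z_{j+1}$. No token gains weight, and discarding tokens cannot increase $\Phi$. The new center adds
\[
A\lambda^{j+1}=\tfrac12C\lambda^j .
\]
By Claim~\ref{cl:rank}, for each $i<j$ at most $2qC$ centers of the form $(v,i)$ are reopened. Together they add at most
\[
2qCA\sum_{0\le i<j}\lambda^i<4qCA\lambda^{j-1}=\tfrac12C\lambda^j .
\]
The total gain is less than $C\lambda^j$, so $\Phi$ decreases again.
\end{proof}

Consider the final state, in which all centers are settled and no vertex is crowded.

Let $u\in V$ have final level $j$. Then $u\in N[v]$ for some center $(v,j)$. When this center was last settled, the level of $u$ was at least $j$ because $v\in Z_j$. It was at most $j$ because levels never decrease. So $u$ belongs to the set held by $(v,j)$. This proves property~1.

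Let a token of rank $i$ lie on $w$. By Claim~\ref{cl:levels} we have $\ell(w)\le i+1$. As $w$ is not crowded, the token is close to at most $C-1$ tokens of higher rank. List the tokens by decreasing rank, and within one rank from oldest to newest. By Claim~\ref{cl:rank}, each token is close to at most $2C+p-3$ of its predecessors. Greedy coloring therefore uses fewer than $2C+p\le129p^2q^3$ colors. Give each picked vertex the color of one of its tokens. This proves property~2.

Each iteration takes polynomial time and calls $\pick$ at most once, so Claim~\ref{cl:stop} gives the running time.
\end{proof}

\subsection{Small justified sets}

Conflict graphs can contain arbitrarily large induced stars, so we apply the lemma to an auxiliary graph. The tuples that this leaves unresolved fall into a bounded number of subinstances, each of which satisfies one more dependency.

\begin{theorem}\label{thm:main}
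Let $F$ consist of $k$ functional dependencies, of which $h$ are not keys. If $\prec$ has local dimension at most $g$, then
\[
\kappa(r,\prec)\le c(F,g):=2\,h!\,\bigl(129g^2k^5\bigr)^{h+1}.
\]
If $h=0$, then $\kappa(r,\prec)\le129g^2k^5$. For fixed $F$ and $g$, a justified set within these bounds is computed in polynomial time.
\end{theorem}

\begin{proof}
Put $M=129g^2k^5$, $c_0=M$, and $c_m=M+mMc_{m-1}$. We prove the following by induction on $m$.
\begin{quote}
If $r'\subseteq r$ violates at most $m$ non-key dependencies, then there are at most $c_m$ consistent subsets of $r'$ to whose union no tuple of $r'$ objects.
\end{quote}
Let $I$ be the set of indices of all dependencies violated in $r'$. If $I$ is empty, take $r'$ itself.

Otherwise, let $\Gamma$ be the graph on $r'$ that joins two distinct tuples when they agree on $X_i$ for some $i\in I$. It contains the conflict graph of $r'$. Every $N[v]$ is a union of at most $k$ cliques, so we may take $q=k$. For $s\subseteq N[v]$ and $i\in I$, let
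\[
s^{v,i}=\{t\in s\mid t\text{ agrees with }v\text{ on }X_i\}.
\]
These sets cover $s$. Choose an $i$-guard of size at most $g$ for each nonempty $s^{v,i}$, and let $\pick(v,s)$ be the union of these guards.

Apply Lemma~\ref{lem:select} with $p=gk$. It splits the set $W$ of picked tuples into sets $W_1,\ldots,W_M$, possibly empty, that are independent in $\Gamma$. In particular, they are consistent.

For every non-key $\varphi_i$ with $i\in I$ and every $a\in\{1,\ldots,M\}$, put
\[
r_{i,a}=\{t\in r'\mid t\text{ agrees on }X_i\cup Y_i\text{ with some }w\in W_a\}.
\]
Distinct tuples of $W_a$ differ on $X_i$. Hence two tuples of $r_{i,a}$ that agree on $X_i$ correspond to the same $w$, and so they agree on $Y_i$. Thus $r_{i,a}$ satisfies $\varphi_i$, and it violates at most $m-1$ non-key dependencies. Apply the induction hypothesis to each $r_{i,a}$; when $m=0$ there are no such sets. Together with $W_1,\ldots,W_M$ we obtain at most $c_m$ consistent sets. Let $S$ be their union.

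Take any $t\in r'$. By property~1 of the lemma, $t\in s^{v,i}$ for some returned pair $(v,s)$ and some $i\in I$. The chosen $i$-guard of $s^{v,i}$ contains a tuple $w\in W$ with $w\not\prec_i t$. The tuples $t$ and $w$ agree on $X_i$. There are three cases.
\begin{enumerate}
\itemsep0pt
\item They differ on $Y_i$. Then $w\in S$ conflicts with $t$, and $w\not\prec t$.
\item They agree on $Y_i$ and $\varphi_i$ is a key. Then $t=w\in S$.
\item They agree on $Y_i$ and $\varphi_i$ is not a key. Then $t\in r_{i,a}$, where $w\in W_a$. So $t$ does not object to the part of $S$ constructed for $r_{i,a}$.
\end{enumerate}
In no case does $t$ object to $S$. This completes the induction.

The recurrence solves to
\[
c_h=h!\,M^{h+1}\sum_{m=0}^{h}\frac1{m!\,M^m}<2\,h!\,M^{h+1},
\]
and Fact~\ref{fact:extend} gives the repairs. For fixed $F$ and $g$, guards are found in polynomial time by exhaustive search, and the number of recursive calls is bounded by a constant.
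\end{proof}

Combining the theorem with Proposition~\ref{prop:lower}(1) gives a characterization for keys.

\begin{corollary}\label{cor:keys}
If $F$ consists of $k$ keys and $\prec$ has local dimension $g$, then
\[
g\le\max_{s\subseteq r}\kappa(s,\prec)\le129g^2k^5 .
\]
Hence, for a fixed set of keys and a class of prioritized instances closed under subinstances, $\kappa$ is bounded if and only if the local dimension is bounded.
\end{corollary}

\subsection{Database cleaning and the postulates}

Fix $g$, and let $\mathcal D_g$ be the set of priorities on $r$ of local dimension at most $g$. It contains every acyclic priority. In this subsection, extensions and maximality are understood within $\mathcal D_g$. All choices are made by a fixed rule.

For $\prec$ in $\mathcal D_g$ we define a set $\Clean(\prec)$ of repairs. We first run the greedy procedure of \cite{SC05}. Start with $s=r$ and $r_0=\varnothing$. While some $x\in s$ has no dominator in $s$, add $x$ to $r_0$, and remove from $s$ both $x$ and the tuples that conflict with it. If $s$ becomes empty, put $\Clean(\prec)=\{r_0\}$. Otherwise, apply Theorem~\ref{thm:main} to $s$ and add $r_0$ to each of the repairs obtained. Finally, put
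\[
\JRep^\prec=\bigcup\bigl\{\Clean(\prec')\bigm|\prec'\text{ is a maximal extension of }\prec\bigr\}.
\]

\begin{theorem}\label{thm:postulates}
On $\mathcal D_g$, the family $\JRep$ satisfies $\mathcal P1$--$\mathcal P3$, $\mathcal P5$, and $\mathcal P4_c$ with $c=c(F,g)$. For a total acyclic priority it consists of the unique preferred repair of \cite{SC05}. For fixed $F$ and $g$ and total priorities in $\mathcal D_g$, the preferred consistent answers to any fixed first-order query are computable in polynomial time.
\end{theorem}

\begin{proof}
The set $r_0$ is consistent and has no conflict with the final set $s$. Every tuple outside $r_0\cup s$ was removed because of a conflict with a tuple of $r_0$ that it does not dominate. Hence $\Clean(\prec)$ is a justified set of at most $c$ repairs of $r$.

This gives $\mathcal P1$ and $\mathcal P4_c$, and $\mathcal P3$ follows from the definition. An objection under $\prec$ remains an objection under every extension of $\prec$, which gives $\mathcal P5$.

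For $\mathcal P2$, take a repair $r'$. Order $r$ linearly with the tuples of $r'$ on top, and orient all conflicts accordingly. This priority is total and acyclic, so it is maximal in $\mathcal D_g$, and the greedy procedure empties $s$. Suppose that $x$ is the first chosen tuple outside $r'$. It conflicts with some $y\in r'$, and $x\prec y$, so $y$ has already left $s$. The earlier choices lie in $r'$ and do not conflict with $y$. So $y$ itself was chosen, and this removed $x$, a contradiction. Thus $r_0\subseteq r'$, and $r_0=r'$ because $r_0$ is a repair.

A total priority is its own only extension, so $\JRep^\prec=\Clean(\prec)$. If the priority is also acyclic, only the procedure of \cite{SC05} is run. In either case, a query is answered by evaluating it on at most $c$ repairs.
\end{proof}

On a partial acyclic priority, $\JRep$ may contain repairs that are not preferred in the sense of \cite{SC05}, since it also takes cyclic extensions into account.

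\subsection{Unions of transitive relations}

Call a finite digraph \emph{$d$-transitive} if its arc set is a union of $d$ transitive relations. Opposite arcs are allowed and loops are ignored. A set $S$ of vertices is \emph{dominating} if every vertex outside $S$ receives an arc from $S$. Independence refers to the underlying undirected graph. We use the following result.

\begin{theorem}[\cite{BLT19}]\label{thm:blt}
For all $d,q\ge1$ there is $\gamma(d,q)$ such that every $d$-transitive digraph with independence number at most $q$ has a dominating set of at most $\gamma(d,q)$ vertices.
\end{theorem}

\begin{theorem}\label{thm:ssw}
Let $D$ be a $d$-transitive digraph with underlying graph $G$.
\begin{enumerate}
\itemsep0pt
\item If $q\ge1$ and $G$ has no induced $K_{1,q+1}$, then $D$ has a dominating set that is a union of at most $129\gamma(d,q)^2q^3$ independent sets.
\item If $G$ is the conflict graph of an instance under $F$, then $D$ has a dominating set that is a union of at most $c(F,\gamma(d+1,1))$ independent sets.
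\end{enumerate}
\end{theorem}

\begin{proof}
1. Every $s\subseteq N[v]$ induces a $d$-transitive digraph with independence number at most $q$. Let $\pick(v,s)$ be a dominating set of this digraph of size at most $\gamma(d,q)$. Apply Lemma~\ref{lem:select} to $G$. The returned sets cover all vertices, so the picked vertices dominate $D$.

2. Put $w\prec t$ if $D$ has the arc $t\to w$ but not the arc $w\to t$. For conflicting tuples, $w\not\prec t$ is then equivalent to the presence of $w\to t$. So the union of a justified set of repairs dominates $D$. By Theorem~\ref{thm:main}, it remains to bound the local dimension.

Let $s$ be a nonempty set of tuples that agree on $X_i$. Add to $D[s]$ the equivalence relation of agreement on $Y_i$. The result is $(d+1)$-transitive, and every two of its vertices are adjacent. It therefore has a dominating set $W$ of size at most $\gamma(d+1,1)$. For every $t\in s$, some $w\in W$ either agrees with $t$ on $Y_i$ or sends an arc of $D$ to $t$. In both cases $w\not\prec_i t$. So $W$ is an $i$-guard.
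\end{proof}

\section{Related work}

The postulates $\mathcal P1$--$\mathcal P4$ and the greedy procedure come from \cite{SC05}. Pareto optimality, and the idea of defining preferred repairs as a union over completions of the priority, come from \cite{SCM12}. The complexity classifications in \cite{FKK15,KLP16} concern acyclic priorities. Bienvenu et al.\ \cite{BBIJ25} allow preference rules that generate cycles, and then remove preferences until an acyclic priority remains. Our guarantee refers to the priority as given, with its cycles.

A repair with no objections is a kernel of a digraph. Kernels are guaranteed under strong structural assumptions: in stable marriage \cite{GS62}, for unions of two transitive relations \cite{SSW82}, and for clique-acyclic orientations of perfect graphs \cite{BG96}. In the last case Cs\'aji \cite{Cs26} recently showed that finding one is PPAD-hard. Theorem~\ref{thm:main} gives up the single repair. In return it applies to every set of functional dependencies, permits cycles inside cliques when the local dimension is bounded, and runs in polynomial time.

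For keys and $g=1$, our problem is close to stable matching in hypergraphs. In that special case, the existence of a constant bound can also be derived from fractional stable matchings \cite{AF03} by iterative rounding of the kind used by Nguyen and Vohra \cite{NV18}. That approach relies on Scarf's lemma and on a linear order in each group of tuples.

Constant-size dominating sets are known for majority tournaments with a fixed number of voters \cite{ABKKW06}, for elections with a margin \cite{BCT25,CRW25}, and for $d$-transitive digraphs of bounded independence number \cite{BLT19}. In database terms, these are instances whose repairs have bounded size. We use such results as local input. Lemma~\ref{lem:select} transfers them to instances whose repairs are arbitrarily large.

The use of levels with geometrically growing weights in an amortized analysis is borrowed from dynamic algorithms for matching and vertex cover \cite{BGS11,BHI15}. We are not aware of an earlier form of Lemma~\ref{lem:select}.

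\section{Conclusions and future work}

Cycles rule out categoricity if rejections are to be justified. Under functional dependencies and bounded local dimension, a number of repairs independent of the database is enough. Table~\ref{tab:summary} collects the cases covered, for a fixed set $F$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Priority & Local dimension & Repairs needed\\
\hline\hline
acyclic \cite{SC05} & $1$ & $1$\\
acyclic within each dependency & $1$ & $O(1)$\\
total, without 3-cycles & $\le2$ & $O(1)$\\
comparison of $d$ rankings & $O(d\log(d+1))$ & $O_d(1)$\\
supermajority with margin $\varepsilon$ & $\le\lceil2/\varepsilon^2\rceil$ & $O_\varepsilon(1)$\\
\hline
arbitrary, one key, $n$ tuples & unbounded & $\Omega(\log n)$ in the worst case\\
\hline
\end{tabular}
\caption{\label{tab:summary}Sizes of justified sets of repairs}
\end{table}

Our constants are large and we have not optimized them. For $k$ keys and $g=1$, our lower bound is only logarithmic in $k$. For non-key dependencies, we do not know whether a bound polynomial in $k$ holds.

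We also do not know whether, for non-key dependencies, it is enough to assume that $\kappa$ is bounded on sets of pairwise conflicting tuples.

Finally, denial constraints with order comparisons produce conflict graphs that the induction of Theorem~\ref{thm:main} does not handle. Extending the theorem to them would be a further step towards the unrestricted Sands--Sauer--Woodrow conjecture.

\end{document}
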